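\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{A short proof of the convergence of running maxima for $\varphi$-subgaussian double arrays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The article gives short proofs of the theorems of Al Hayek, Donhauzer, Giuliano, Olenko and Volodin on the almost sure convergence of centered running maxima of $\varphi$-subgaussian double arrays. The positive parts tend to zero under a bound on the norms and an integral condition. The negative parts tend to zero for independent arrays under a lower bound on the tails and another integral condition. In both cases we restrict the integral to a single interval and obtain a probability bound that is a product of two summable sequences. For the negative parts, one of the two original integral conditions and the smoothness and convexity of the tail function are not needed.
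\end{abstract}

\section{Introduction}

This article concerns the almost sure behaviour of maxima of random variables over growing rectangles. For a double array $\{X_{k,n},\ k,n\ge1\}$ and constants $a_{m,j}$, put
\[
Y_{m,j}=\max_{1\le k\le m,\ 1\le n\le j}X_{k,n}-a_{m,j}.
\]
The problem is to find conditions on the tails under which $Y_{m,j}\to0$ almost surely as the area $mj$ of the rectangle grows.

For independent identically distributed sequences, almost sure stability of maxima was studied by Barndorff-Nielsen \cite{BN} and by Resnick and Tomkins \cite{RT}. Li \cite{Li} considered relative stability with multidimensional indices. Pickands \cite{Pi} treated Gaussian sequences, and Giuliano, Ngamkham and Volodin \cite{GNV} treated $\varphi$-subgaussian ones.

The closest work is that of Al Hayek, Donhauzer, Giuliano, Olenko and Volodin \cite{ADGOV}, who passed to double arrays. Their main result, \cite[Theorems 1--3]{ADGOV}, gives integral conditions for the convergence of the positive part $Y^+_{m,j}$, and, for independent arrays with a lower bound on the tails, of the negative part $Y^-_{m,j}$ and of $Y_{m,j}$ itself. Each half of their proof estimates a double series by two successive comparisons with integrals, followed by changes of variables and of the order of integration. We know of no other proof.

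Our aim is to prove these theorems without such computations. By monotonicity, the part of the given integral over one interval already bounds the probability attached to a rectangle of area $N$. The resulting bounds have orders
\[
\frac1{N\ln^4N}\qquad\text{and}\qquad\frac1{N^{4/3}}
\]
for the positive and the negative part respectively. Both are summable over $N=mj$, because each is dominated by a product of a summable sequence in $m$ and one in $j$.

Looking at one interval is an old device: it is how one proves the Abel--Olivier--Pringsheim theorem that $nc_n\to0$ for a decreasing summable sequence, see \cite{Kn}. The probabilistic frame is also not new. The exponential tail bound, the Borel--Cantelli lemma, the passage from single variables to maxima and the product bound for independent variables are all used as in \cite{ADGOV,GNV}. We prove every step that we take from those papers.

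Compared with \cite{ADGOV}, the article offers the following:

-- the estimation of each double series is replaced by one inequality;

-- the theorem on negative parts needs only one of its two integral conditions, and only monotonicity of the tail function;

-- in the two-sided theorem, the integral condition for positive parts is shown to follow from the other assumptions.

Section~\ref{prel} fixes the notation. The main theorems are proved in Section~\ref{main}. Section~\ref{rate} covers, for completeness, the two results of \cite{ADGOV} on the convergence rate. Examples and conclusions are in Sections~\ref{ex} and~\ref{concl}.

We write $u\vee v=\max(u,v)$, $u^+=u\vee0$ and $u^-=(-u)\vee0$.

\section{Definitions and auxiliary results}\label{prel}

This section recalls standard notions, for which we refer to \cite{BK}.

\begin{definition}
We write $\lim_{m\vee j\to\infty}c_{m,j}=c$ if, for each $\varepsilon>0$, the inequality $|c_{m,j}-c|<\varepsilon$ fails for only finitely many pairs $(m,j)$.
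\end{definition}

\begin{definition}
An Orlicz $N$-function is an even convex function $\varphi:\mathbb R\to\mathbb R$ that vanishes at $0$, increases on $(0,\infty)$, and satisfies $\varphi(x)/x\to0$ as $x\to0$ and $\varphi(x)/x\to\infty$ as $x\to+\infty$. Its Young--Fenchel transform is $\psi(x)=\sup_{t\in\mathbb R}(tx-\varphi(t))$.
\end{definition}

The transform is again an $N$-function, so it is an increasing bijection of $[0,\infty)$. Moreover, $\psi(x)=\int_0^xq(t)\,dt$ for $x\ge0$, where the non-decreasing function $q=q_\varphi$ is the generalized inverse of the density of $\varphi$. Consequently,
\begin{equation}\label{tangent}
\psi(x+h)\ge\psi(x)+hq(x)\qquad\text{whenever }x\ge0,\ x+h\ge0.
\end{equation}

\begin{definition}
A centered random variable $X$ is $\varphi$-subgaussian if, for some $b>0$, one has $Ee^{tX}\le e^{\varphi(bt)}$ for all real $t$. The infimum of such $b$ is denoted by $\tau_\varphi(X)$.
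\end{definition}

The only tail estimate we need is Chernoff's bound, cf.\ \cite[Lemma 4.3, p.~66]{BK}.

\begin{lemma}\label{chernoff}
If $b>0$ and $\tau_\varphi(X)\le b$, then $P(X\ge bx)\le e^{-\psi(x)}$ for all $x\ge0$.
\end{lemma}

\begin{proof}
Since $\varphi$ is even, continuous and increasing on $[0,\infty)$, we have $Ee^{tX/b}\le e^{\varphi(t)}$. Markov's inequality gives $P(X\ge bx)\le e^{\varphi(t)-tx}$ for $t\ge0$. Take the infimum over $t\ge0$.
\end{proof}

As in \cite{ADGOV}, let $g$ be a positive non-decreasing function on $[0,\infty)$. For real $N\ge1$ and integers $m,j\ge1$ put
\[
x_N=\psi^{-1}(\ln N),\qquad g_N=g(\ln N),\qquad a_{m,j}=g_{mj}\,x_{mj}.
\]
From now on $Y_{m,j}$ is defined with these constants. They are non-decreasing in each index and tend to infinity as $m\vee j\to\infty$.

\section{On asymptotic behaviour of running maxima}\label{main}

We begin with the positive parts. The next statement is \cite[Theorem~1]{ADGOV}. It allows any dependence between the variables.

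\begin{theorem}\label{T1}
Let $\{X_{k,n}\}$ be a double array of $\varphi$-subgaussian random variables with
\begin{equation}\label{norm}
\tau_\varphi(X_{k,n})\le g(\ln(kn)),\qquad k,n\ge1.
\end{equation}
Assume that, for some $\varepsilon_0>0$ and all $\varepsilon\in(0,\varepsilon_0]$,
\begin{equation}\label{I}
I=I(\varepsilon):=\int_0^\infty\psi(x)q(x)\exp\left(-\frac{\varepsilon q(x)}{g(\psi(x)+\ln2)}\right)dx<\infty.
\end{equation}
Then $\lim_{m\vee j\to\infty}Y^+_{m,j}=0$ a.s.
\end{theorem}

\begin{proof}
Fix $\varepsilon\in(0,\varepsilon_0]$ and, for $N\ge2$, put $w_N=\exp(-\varepsilon q(x_N)/g_N)$. On the interval $[x_{N/2},x_N]$ we have $q(x)\le q(x_N)$ and $g(\psi(x)+\ln2)\ge g_N$. Hence
\begin{equation}\label{window1}
I\ge w_N\int_{x_{N/2}}^{x_N}\psi(x)q(x)\,dx=w_N\,\frac{\ln^2N-\ln^2(N/2)}2\ge\frac{w_N\ln N}3.
\end{equation}
Let $N=kn\ge2$. By Lemma~\ref{chernoff}, \eqref{tangent} and \eqref{window1},
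\[
P(X_{k,n}\ge a_{k,n}+4\varepsilon)\le e^{-\psi(x_N+4\varepsilon/g_N)}\le\frac{w_N^4}N\le\frac{(3I)^4}{N\ln^4N}
\le\frac{(6I)^4}{k\ln^2(2k)\cdot n\ln^2(2n)},
\]
where the last step uses $N^2\ge2k$ and $N^2\ge2n$.

The bound is summable over $(k,n)$. By the Borel--Cantelli lemma, almost surely only finitely many $X_{k,n}$ reach $a_{k,n}+4\varepsilon$. If $M$ is a finite random upper bound for these, then
\[
\max_{k\le m,\ n\le j}X_{k,n}\le M\vee(a_{m,j}+4\varepsilon)\qquad\text{for all }m,j.
\]
As $a_{m,j}\to\infty$, it follows that $Y_{m,j}\le4\varepsilon$ for all but finitely many $(m,j)$. Let $\varepsilon\to0$ along a sequence.
\end{proof}

\begin{remark}\label{pointwise}
Condition \eqref{I} was used only to get $w_N=O(1/\ln N)$ for every small $\varepsilon$. So it can be replaced by the following condition, which gives that estimate directly and which \eqref{I} implies through \eqref{window1}:
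\begin{equation}\label{limit}
\lim_{t\to\infty}\frac{q(\psi^{-1}(t))}{g(t)\ln t}=\infty.
\end{equation}
\end{remark}

We turn to the negative parts. For $\varepsilon>0$ and real $y\ge1$ let
\[
u_y=\frac{g(\ln y)}{g(0)}\,\psi^{-1}(\ln y)-\frac{\varepsilon}{g(\ln y)}.
\]
This function of $y$ is non-decreasing and tends to infinity.

\begin{theorem}\label{T2}
Let $\{X_{k,n}\}$ be a double array of independent random variables. Suppose that a constant $C>0$ and a non-decreasing function $\kappa:(0,\infty)\to\mathbb R$ satisfy
\begin{equation}\label{tail}
P\left(\frac{X_{k,n}}{g(\ln(kn))}<x\right)\le\exp\big(-Ce^{-\kappa(x)}\big),\qquad x>0,\ k,n\ge1.
\end{equation}
Assume that, for some $\varepsilon_0>0$ and each $\varepsilon\in(0,\varepsilon_0]$, there is $A\ge1$ with $u_A>0$ and
\begin{equation}\label{J}
J:=\int_A^\infty\exp\left(-\frac{Cy}2\,e^{-\kappa(u_y)}\right)dy<\infty.
\end{equation}
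Then $\lim_{m\vee j\to\infty}Y^-_{m,j}=0$ a.s.
\end{theorem}

\begin{proof}
Fix $\varepsilon\in(0,\varepsilon_0]$ and put $s_y=Cye^{-\kappa(u_y)}$. Let $N\ge A$. Since $\kappa(u_y)$ is non-decreasing, $s_y\le\frac32s_N$ for $y\in[N,\frac32N]$. Hence $J\ge\frac N2e^{-3s_N/4}$, that is,
\begin{equation}\label{window2}
e^{-s_N}\le(2J/N)^{4/3}.
\end{equation}
Now let $N=mj\ge A$. For $k\le m$ and $n\le j$ we have $g(0)\le g_{kn}\le g_N$, so $(a_{m,j}-\varepsilon)/g_{kn}\le u_N$. By independence, \eqref{tail} and \eqref{window2},
\[
P(Y_{m,j}<-\varepsilon)\le\prod_{k=1}^m\prod_{n=1}^jP\left(\frac{X_{k,n}}{g_{kn}}<u_N\right)\le e^{-s_N}\le\frac{(2J)^{4/3}}{m^{4/3}j^{4/3}}.
\]
The bound is summable over $(m,j)$, and only finitely many pairs have $mj<A$. Apply the Borel--Cantelli lemma and let $\varepsilon\to0$ along a sequence.
\end{proof}

\begin{remark}
Theorem~\ref{T2} contains \cite[Theorem~2]{ADGOV}. Indeed, \eqref{tail} is the tail assumption made there, and \eqref{J} is the first integral condition there; one can always increase $A$ to get $A\ge1$ and $u_A>0$. That theorem also assumes that $\kappa$ is positive, differentiable and convex, and it imposes a second integral condition involving $\kappa'$ and an auxiliary function $C_0$. None of this was used above.
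\end{remark}

Since $Y_{m,j}=Y_{m,j}^+-Y_{m,j}^-$, we obtain the two-sided result, which contains \cite[Theorem~3]{ADGOV}.

\begin{theorem}\label{T3}
For an array of independent $\varphi$-subgaussian random variables that satisfies the assumptions of both Theorem~{\rm\ref{T1}} and Theorem~{\rm\ref{T2}}, one has $\lim_{m\vee j\to\infty}Y_{m,j}=0$ a.s.
\end{theorem}

The proof of the main result is now complete. Estimate \eqref{window2} also shows how its assumptions are related.

\begin{proposition}\label{redundant}
If \eqref{norm} and the assumptions of Theorem~{\rm\ref{T2}} hold, then $g$ is constant and \eqref{I} holds. In particular, \eqref{I} can be omitted from Theorem~{\rm\ref{T3}}.
\end{proposition}

\begin{proof}
Lemma~\ref{chernoff} and \eqref{tail}, applied to $X_{1,1}$, give $1-e^{-\psi(x)}\le\exp(-Ce^{-\kappa(x)})$ for $x>0$. As $1-t\ge e^{-2t}$ on $[0,\frac12]$, we get $Ce^{-\kappa(x)}\le2e^{-\psi(x)}$ for large $x$. Fix $\varepsilon\in(0,\varepsilon_0]$. By \eqref{window2}, for all large real $N$,
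\begin{equation}\label{compare}
\ln N\le s_N\le2e^{\psi(x_N)-\psi(u_N)}.
\end{equation}
Thus $u_N<x_N$ for large $N$, and so $(g_N-g(0))x_N<\varepsilon$. Since $x_N\to\infty$ and $g$ is non-decreasing, $g$ equals the constant $c=g(0)$.

Now $u_N=x_N-\varepsilon/c$, and \eqref{tangent} turns \eqref{compare} into $\psi(x)\le2e^{\varepsilon q(x)/c}$ for all large $x$. The integrand of $I(3\varepsilon)$ is therefore eventually at most $8q(x)/\psi^2(x)$, which is integrable at infinity.
\end{proof}

\begin{remark}
Theorems~\ref{T1}--\ref{T3} hold under the same conditions for arrays indexed by $\mathbb N^d$, with $kn$ and $mj$ replaced by the product $N$ of the $d$ indices. In the proof of Theorem~\ref{T1}, use $2d\varepsilon$ in place of $4\varepsilon$. The bound becomes $(3I)^{2d}/(N\ln^{2d}N)\le(6I)^{2d}\prod_{i=1}^d(k_i\ln^2(2k_i))^{-1}$, which is summable. The bound $(2J/N)^{4/3}$ is summable over $\mathbb N^d$ as it stands.
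\end{remark}

\section{On convergence rate of running maxima}\label{rate}

The two remaining theorems of \cite{ADGOV} are independent of Section~\ref{main}. The proofs below are condensed forms of the original ones, and we claim no new idea in them.

\begin{theorem}\label{T4}
Let $\{X_{k,n}\}$ be $\varphi$-subgaussian, and let a function $f\ge1$ satisfy $f(\frac{mj}{kn})\,\tau_\varphi(X_{k,n})\le g(\ln(mj))$ whenever $k\le m$ and $n\le j$. Then, for every real $\alpha$,
\[
\sum_{m,j\ge1}(mj)^{-\alpha}P(Y^+_{m,j}>0)\le\sum_{m,j\ge1}\sum_{k=1}^m\sum_{n=1}^j(mj)^{-\alpha-f(\frac{mj}{kn})}.
\]
In particular, the left side is finite if the right side is.
\end{theorem}

\begin{proof}
Put $N=mj$ and $\theta=f(\frac{mj}{kn})$. Lemma~\ref{chernoff} with $b=g_N/\theta$ and the convexity of $\psi$ give $P(X_{k,n}>a_{m,j})\le e^{-\psi(\theta x_N)}\le N^{-\theta}$. Sum over $k\le m$ and $n\le j$.
\end{proof}

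\begin{theorem}\label{T5}
Let $\{X_{k,n}\}$ be independent with $\tau_\varphi(X_{k,n})\le1$, and let $g\equiv1$. Suppose that positive constants $B,C_1,C_2,\varepsilon,x_0$ satisfy
\[
P(X_{k,n}>x)\ge C_1e^{-B\psi(x)},\qquad q(x+\varepsilon)\le C_2\psi(x)
\]
for all $x>x_0$ and $k,n\ge1$. Then $\sum_{m,j\ge1}(mj)^{-\alpha}P(Y^+_{m,j}>\varepsilon)=\infty$ for every $\alpha\le2-B(1+C_2\varepsilon)$.
\end{theorem}

The tail bound here follows from assumptions (i) and (ii) of \cite[Theorem~5]{ADGOV}.

\begin{proof}
Put $\beta=B(1+C_2\varepsilon)$ and let $N=mj$ satisfy $x_N>x_0$. Then $\psi(x_N+\varepsilon)\le\ln N+\varepsilon q(x_N+\varepsilon)\le(1+C_2\varepsilon)\ln N$. Together with Lemma~\ref{chernoff}, this gives
\[
C_1N^{-\beta}\le P(X_{k,n}>x_N+\varepsilon)\le N^{-1}.
\]
So $v=C_1N^{1-\beta}\le1$, and independence yields $P(Y_{m,j}>\varepsilon)\ge1-e^{-v}\ge v/2$. Since $1-\alpha-\beta\ge-1$, the terms with $m=1$ already have an infinite sum.
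\end{proof}

\section{Theoretical examples}\label{ex}

In both examples $\varphi(x)=\psi(x)=x^2/2$, so that $q(x)=x$ and $x_N=\sqrt{2\ln N}$. We use the estimate $P(\xi\ge x)\asymp x^{-1}e^{-x^2/2}$, $x\to\infty$, for a standard Gaussian variable $\xi$.

\begin{example}
Let the $X_{k,n}$ be independent copies of $\xi$, and let $g\equiv1$. Then \eqref{tail} holds with $C=1$ and $\kappa(x)=-\ln P(\xi\ge x)$, because $1-t\le e^{-t}$. Here $s_y\asymp e^{\varepsilon\sqrt{2\ln y}}/\sqrt{\ln y}$, which eventually exceeds $4\ln y$, so \eqref{J} holds. Theorem~\ref{T3} and Proposition~\ref{redundant} give
\[
\max_{k\le m,\ n\le j}X_{k,n}-\sqrt{2\ln(mj)}\to0\quad\text{a.s. as }m\vee j\to\infty.
\]
\end{example}

\begin{example}
Let $X_{k,n}$ be centered Gaussian with standard deviation $g(\ln(kn))$. By Remark~\ref{pointwise}, $Y^+_{m,j}\to0$ a.s.\ whenever $g(t)=o(\sqrt t/\ln t)$.

One cannot replace $o$ by $O$. Take independent variables and $g(t)=\sqrt t/\ln t$ for large $t$. Then
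\[
P(X_{1,n}>a_{1,n}+\varepsilon)\asymp n^{-1}(\ln n)^{-1/2-\sqrt2\,\varepsilon},
\]
which is not summable for $\varepsilon=1/4$. By the second Borel--Cantelli lemma, almost surely $Y_{1,n}>1/4$ for infinitely many $n$.
\end{example}

\section{Conclusions and future studies}\label{concl}

The convergence theorems of \cite{ADGOV} follow from the two one-interval estimates \eqref{window1} and \eqref{window2}. Two questions are left open:

-- Proposition~\ref{redundant} shows that the assumptions of the two-sided theorem force $g$ to be constant. Which centering gives two-sided convergence when the norms grow?

-- Independence enters Theorem~\ref{T2} only through the product bound. Which mixing conditions can replace it?

\end{document}
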